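# A Fast Stochastic Eigensolver for Heavy-Tailed Sums: Any Moment Above 2/5 Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a stochastic solver for the top $k$ eigenvectors of an average of $L$ symmetric matrices, and prove that it converges linearly from a random start. Earlier guarantees, including that of SVRRG-EIGS, depend on the largest component norm or on the second moment of a sampled product. Ours depends on a directional moment $\sigma_p$ of the components, whose order $p$ may be well below one. For every $p>2/5$ and eigengap $\tau$, the solver uses $\tilde O\big(k(L+L^{3/4}\sqrt{\sigma_p/\tau})\log\frac2\epsilon\big)$ component matrix-vector products, without knowing $p$ or $\sigma_p$. The order $2/5$ is a sharp threshold, and we also determine the rate below it. A lower bound for all randomized algorithms matches both rates up to logarithms whenever the gap-dependent term dominates.

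## 1 INTRODUCTION

Computing the leading eigenvectors of a symmetric matrix $A\in\mathbb R^{n\times n}$ is a basic step in principal component analysis (PCA), spectral clustering and structural analysis. The task can be posed on the Stiefel manifold $\mathrm{St}(n,k)=\{X\in\mathbb R^{n\times k}:X^\top X=I\}$ as

$$\max_{X\in \mathrm{St}(n,k)}\ \tfrac12\mathrm{tr}(X^\top AX),\qquad A=\frac1L\sum_{i=1}^LA_i. \tag{1}$$

Stochastic solvers access $A$ through products $A_ix$, which we call *queries*.

Xu, Ke and Gao (2017, Theorem 5.7) proved that their variance reduced Riemannian solver, SVRRG-EIGS, converges linearly from a warm start. For an eigengap $\tau$, their parameter choices require at least of order $k(L+\max_i\|A_i\|^2/\tau^2)\log\frac1\epsilon$ queries. The best general bound we know of combines accelerated shift-and-invert with deflation (Garber et al., 2016; Allen-Zhu and Li, 2016; Allen-Zhu, 2018). Up to logarithms, it is

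$$k\big(L+L^{3/4}\sqrt{\nu/\tau}\big), \tag{2}$$

where $\nu^2$ bounds the second moment of the one-sample estimate of $Ax$ over unit vectors $x$.

Both bounds deteriorate when the components have very different sizes. To measure this, define

$$\sigma_p=\sup_{\|x\|=1}\Big(\frac1L\sum_{i=1}^L\|A_ix\|^p\Big)^{1/p},\qquad 0<p\le\infty .$$

This quantity is nondecreasing in $p$. SVRRG-EIGS depends on $\sigma_\infty$, and uniform sampling gives $\nu=\sigma_2$ in (2). Importance sampling cannot bring $\nu$ below $\sigma_1$, because $\sum_i\|A_ix\|^2/\pi_i\ge(\sum_i\|A_ix\|)^2$ for every distribution $\pi$. We pass this barrier by using a hierarchy of samples. Our contributions are the following.

- We give a globally and linearly convergent solver, TMP-EIGS, that attains (2) with $\nu$ replaced by $\sigma_p$ for every $p>2/5$. On heavy-tailed sums this saves a polynomial factor in $L$.
- We show that $\tilde O(L)$ queries suffice to turn a directional moment bound of any positive order into sparse spectral approximations of $A$ at every accuracy.
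- We determine the rate for $p<2/5$ and prove matching lower bounds, so the threshold $2/5$ cannot be lowered.

## 2 RELATED WORK

Variance reduction was brought to PCA by Shamir (2015, 2016). Riemannian versions were studied by Zhang et al. (2016) and Xu et al. (2017), and momentum and mini-batch versions by De Sa et al. (2018) and Kim and Klabjan (2020). For rank-one positive semidefinite components and $k=1$, Garber et al. (2016) obtain (2) with $\nu=\sqrt{\lambda_1\mathrm{tr}A}\ge\sigma_1$. Allen-Zhu and Li (2016) treat $k>1$ by deflation. In the rank-one case their bound also gains from the decrease of the variance under deflation, a separate effect that we do not track. Block Krylov methods (Musco and Musco, 2015) need no moment condition, but multiply by all $L$ components in every step.

For sums of *convex* functions, accelerated methods can depend on the moment of order $1/2$ of the smoothness constants (Jin et al., 2022). This is the closest analogue of our result. It does not cover Problem (1), whose shifted components are indefinite. The exponent $3/4$ is known to be necessary for linear-span methods on convex sums of nonconvex functions (Zhou and Gu, 2019).

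Several of our tools are borrowed. The trimming step adapts filters from robust mean estimation (Dong et al., 2019; Hopkins et al., 2020), with the trace-power potential of Diakonikolas et al. (2022). Its output is a finite, algorithmic form of the Nikishin–Maurey change of density (Maurey, 1974). Recursive Chebyshev preconditioning comes from Laplacian solvers (Spielman and Teng, 2014). Sampled preconditioners were used for PCA by Garber et al. (2017), and multilevel sketched ones by Dereziński et al. (2025). Our shift search and deflation follow Garber et al. (2016) and Allen-Zhu and Li (2016), and our final refinement is a classical Riccati iteration (Demmel, 1987). The lower bound extends the spiked Wigner and determinant approach of Simchowitz et al. (2018) to finite sums.

## 3 PRELIMINARIES

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, let $1\le k<n$, and assume $\lambda_k-\lambda_{k+1}\ge\tau>0$. The columns of $U\in\mathrm{St}(n,k)$ are top $k$ eigenvectors. As in Xu et al. (2017), the error is $\Theta(X,U)=k-\|U^\top X\|_F^2$. Unmarked norms are Euclidean or spectral, and arithmetic is exact.

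### 3.1 QUERY MODEL

We take the $A_i$ to be symmetric. Nonsymmetric components, such as column blocks, are replaced by $(A_i+A_i^\top)/2$, and $\sigma_p$ then refers to these. The replacement preserves $A$, does not increase $\sigma_\infty$, and costs one transposed product per query.

The algorithm is given $\tau$, an accuracy $\epsilon\in(0,1)$, a failure probability $\iota\in(0,1)$, and a number $\beta\in[\|A\|,2\|A\|]$. The power method supplies $\beta$ with $O(L\log(n/\iota))$ queries. Note that $\tau\le2\beta$. For a large absolute constant $C_0$, put

$$\ell=\Big\lceil C_0\log\frac{2nL\beta}{\tau\iota}\Big\rceil .$$

The notation $\tilde O$ hides a factor $C_p\ell^{C_p}$, where $C_p$ depends only on $p$. It hides no dependence on $\epsilon$.

For $p<2$ define $s$ by $1/s=1/p-1/2$, so that $s=1/2$ exactly when $p=2/5$. Our rates are expressed through

$$h=\min\Big\{\frac{\sigma_p}{\sqrt L},\beta\Big\},\qquad Q_p=\begin{cases}L\sqrt{h/\tau},&p\ge2/5,\\[2pt] L\,(h/\beta)^s\sqrt{\beta/\tau},&p<2/5.\end{cases} \tag{3}$$

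### 3.2 STANDARD FACTS

**(F1)** (Laurent and Massart, 2000.) Let $K\succeq0$, and let $g_1,\dots,g_\ell$ be independent standard Gaussian vectors. Then $\frac1\ell\sum_ag_a^\top Kg_a\in[\frac12\mathrm{tr}K,\,2\,\mathrm{tr}K]$, except with probability $2e^{-\ell/16}$.

**(F2)** (Tropp, 2012.) Let $Y_i$ be independent, centered, symmetric $n\times n$ matrices with $\|Y_i\|\le b$ and $\|\sum_i\mathbb EY_i^2\|\le v$. Then $\Pr(\|\sum_iY_i\|\ge\delta)\le2n\exp\big(-\frac{\delta^2/2}{v+b\delta/3}\big)$.

**(F3)** (Preconditioned Chebyshev iteration.) Let $M,S\succ0$, with the spectrum of $SM$ in a known interval $[a,b]$, $a>0$. With $r$ products with each of $M$ and $S$, one can apply a symmetric linear operator $\hat S$ satisfying $(1-\zeta)M^{-1}\preceq\hat S\preceq(1+\zeta)M^{-1}$, where $\zeta=2e^{-2r\sqrt{a/b}}$.

**(F4)** (Davis and Kahan, 1970.) Let $E,E'$ be spectral projectors of equal rank of symmetric matrices $H,H'$. Suppose the eigenvalues of $H$ on the range of $E$ exceed those of $H'$ on the kernel of $E'$ by at least $g>0$. Then $\|E-E'\|\le\|H-H'\|/g$.

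**(F5)** (Davidson and Szarek, 2001.) Call a symmetric $n\times n$ matrix $G$ a GOE matrix if its density is proportional to $e^{-n\|G\|_F^2/4}$. Then $\Pr(\|G\|>2+x)\le2e^{-nx^2/4}$. For $n'\ge k$, the singular values of an $n'\times k$ standard Gaussian matrix are within $\sqrt k+x$ of $\sqrt{n'}$, except with probability $2e^{-x^2/2}$.

## 4 TMP

This section develops trimmed multilevel preconditioning (TMP), a method for shifted linear systems in $A$. Lemmas are proved in the supplementary material at the end of the paper. Write

$$B_i=A_i/L,\qquad V(\mathcal I)=\sum_{i\in\mathcal I}B_i^2,\qquad N=\lceil\log_2(2\beta/\tau)\rceil,\qquad \delta_d=2^{-d}\beta .$$

Thus $\tau/4<\delta_N\le\tau/2$. For $p\le1$ put $w=L^{1/p-1}\sigma_p$. Then

$$\sum_i\|B_iy\|^p\le w^p\|y\|^p\ \text{ for all }y,\qquad \|B_i\|\le w,\qquad\|A\|\le w. \tag{4}$$

By (4), few components are large on any one vector. Which ones are large may depend on the vector, so sorting by norm is not enough. Algorithm 1 instead probes the directions of high variance and defers the components that are largest there to a later layer. It then samples each layer at its own rate.

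**Algorithm 1** TMP setup

```
I = {1,…,L};  t = 2ℓ+1;  j = 0
while I is nonempty do
    j = j+1;  m = |I|;  r = ⌊m/(2tℓ²)⌋;  I_j = I
    repeat tℓ times
        y_a = V(I_j)^ℓ g_a for fresh standard Gaussian g_1,…,g_ℓ
        for each a, mark the r indices i in I_j with the largest ‖B_i y_a‖
        remove all marked indices from I_j
    v_j = ( (2/ℓ) Σ_a g_aᵀ V(I_j)^t g_a )^(1/t) for fresh g_1,…,g_ℓ
    I = I \ I_j
Â_0 = 0
for d = 1,…,N do
    keep each i in each I_j independently, with
        probability π_i = min{1, 8ℓ·sqrt(v_j)/δ_d}
    Â_d = sum of B_i/π_i over the kept indices
    m_d = max{1, number of kept indices}
```

The matrices $\hat A_d$ are stored as lists of indices and weights.

**Lemma 4.1.** *Algorithm 1 makes $O(\ell^4L)$ queries and produces at most $\ell$ layers $\mathcal I_j$. With probability at least $1-\iota/4$, for all $j$ and all $p\le2/3$,*

$$\|V(\mathcal I_j)\|\le v_j,\qquad \sqrt{v_j}\le4(6e\ell^3)^{1/p}\,w\,|\mathcal I_j|^{-1/s}.$$

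**Lemma 4.2.** *With probability at least $1-\iota/2$, we have $\|\hat A_d-A\|\le\delta_d$ for $0\le d\le N$, and for all $d\ge1$ and $p\le2/3$,*

$$m_d\le L,\qquad m_d=\tilde O\Big(L\Big(\frac{\sigma_p}{\sqrt L\,\delta_d}\Big)^{s}\Big).$$

Each approximation is now preconditioned by a coarser one. The coarser level is chosen by the recursion

$$c_0=0,\qquad c_d=\min_{0\le d'<d}\ 6\cdot2^{(d-d')/2}\,(m_d+c_{d'}). \tag{5}$$

It involves only the observed sample sizes, so neither $p$ nor $\sigma_p$ is needed. Below, the *compression* of $A$ to a subspace $\mathcal V$ with orthogonal projector $P$ is the operator $PA|_{\mathcal V}$.

**Lemma 4.3.** *Assume the event of Lemma 4.2. Let $H$ be the compression of $A$ to any subspace $\mathcal V$, and suppose $M=\mu I-H\succeq\delta_NI$. For $\zeta\in(0,\frac12]$, one can apply a symmetric linear operator $\mathrm{Solve}(\mathcal V,\mu,\zeta)$ lying between $(1-\zeta)M^{-1}$ and $(1+\zeta)M^{-1}$ with $O((L+c_N)\log\frac1\zeta)$ queries.*

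**Lemma 4.4.** *On the same event, $c_N=\tilde O(L+Q_p)$ for every $p\ne2/5$. For $p=2/5$ this holds with an extra factor $2^{O(\sqrt N)}$.*

The threshold arises as follows. The level of accuracy $\delta$ is applied about $\sqrt{\delta/\tau}$ times, and its size scales as $\delta^{-s}$. Fine levels dominate the cost when $s>1/2$, and coarse levels dominate when $s<1/2$.

## 5 TMP-EIGS

We now apply TMP to Problem (1). The first phase finds $k$ vectors by inverse iteration and deflation, to an accuracy that does not depend on $\epsilon$. The second phase works in the tangent space at the resulting point $X_0$. It solves the invariant subspace equation by preconditioned steps and ends with a polar retraction. The parameters of the first phase are

$$\eta=\frac{\tau^2}{640k^{3/2}\beta^2},\qquad a_0=\frac{\iota}{2k(N+1)\sqrt n},\qquad r_0=\Big\lceil13\log\frac4{a_0\eta}\Big\rceil,\qquad\zeta_0=\frac{a_0\eta}{8r_0}.$$

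**Algorithm 2** TMP-EIGS

```
run Algorithm 1
for j = 1,…,k do
    𝒱 = orthogonal complement of x_1,…,x_{j-1};  μ = 2β
    for d = 0,…,N do
        draw a uniformly random unit vector z in 𝒱
        x = Solve(𝒱, μ, ζ_0)^(r_0) z;  x = x/‖x‖
        μ = xᵀAx + δ_d
    x_j = x
X_0 = orthonormal basis of span(x_1,…,x_k)
      with X_0ᵀAX_0 = D = diag(μ_1,…,μ_k)
P = I − X_0X_0ᵀ;  𝒱 = range of P;  R = PAX_0;  Z = 0
repeat ⌈log_4(1/ε)⌉ times
    F = R + PAZ − ZD − ZRᵀZ
    for j = 1,…,k:  Z[:,j] = Z[:,j] + Solve(𝒱, μ_j, τ/(16β)) F[:,j]
return X = (X_0 + Z)(I + ZᵀZ)^(−1/2)
```

### 5.1 THEORETICAL ANALYSIS

Assume the event of Lemma 4.2 throughout this subsection. We first show that the inner loop locates the top of the deflated spectrum. No gap within the top $k$ eigenvalues is needed.

**Lemma 5.1.** *With probability at least $1-\iota/2$, the following holds for every $j$. Let $\lambda$ be the largest eigenvalue of the compression of $A$ to $\{x_1,\dots,x_{j-1}\}^\perp$. Then the component of $x_j$ along eigenvectors of this compression with eigenvalue at most $\lambda-\tau/2$ has norm at most $\eta$.*

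The errors of successive deflations accumulate only additively.

**Lemma 5.2.** *On the event of Lemma 5.1, $\|X_0X_0^\top-UU^\top\|\le\omega:=\tau/(64\sqrt k\,\beta)$.*

This is close enough for the second phase to contract.

**Lemma 5.3.** *If $\|X_0X_0^\top-UU^\top\|\le\omega$, then after $t$ steps of the second phase the retracted point $X$ satisfies $\Theta(X,U)\le4^{-t}$.*

It remains to count queries. The setup costs $O(\ell^4L)$. The first phase makes $k(N+1)r_0$ calls to Solve, and $N$, $r_0$ and $\log(1/\zeta_0)$ are all $O(\ell)$. By Lemma 4.3 it costs $O(k\ell^3(L+c_N))$. Each step of the second phase costs $O(k\ell(L+c_N))$. Lemma 4.4 bounds $c_N$, and the failure probabilities sum to at most $\iota$. This proves our main result.

**Theorem 5.4.** *Let $A=\frac1L\sum_iA_i$ have symmetric components and satisfy $\lambda_k-\lambda_{k+1}\ge\tau>0$. With probability at least $1-\iota$, TMP-EIGS returns $X\in\mathrm{St}(n,k)$ with $\Theta(X,U)\le\epsilon$, and its number of queries is*

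$$\tilde O\Big(k\,(L+Q_p)\log\frac2\epsilon\Big)$$

*simultaneously for all $p\in(0,\infty]$ other than $2/5$. In particular, for every $p>2/5$ it is*

$$\tilde O\Big(k\Big(L+L^{3/4}\sqrt{\sigma_p/\tau}\Big)\log\frac2\epsilon\Big).$$

*For $p=2/5$ the last bound holds with an extra factor $\exp\big(O(\sqrt{\log(2\beta/\tau)})\big)$.*

Compared with Theorem 5.7 of Xu et al. (2017), the warm start is removed and $\sigma_\infty^2/\tau^2$ is replaced by $L^{3/4}\sqrt{\sigma_p/\tau}$. Since $L^{3/4}\sqrt{\sigma_p/\tau}\le L+\sigma_p^2/\tau^2$, the new bound is never worse, apart from logarithms.

Compared with (2), there is no gain when all moments are comparable, and a polynomial gain for heavy tails. For example, let $\|A_i\|$ be of order $(L/i)^2$. Then $\sigma_{0.45}=O(1)$, while $\nu\ge\sigma_1\ge\|A_1\|/L=\Omega(L)$ for every sampling distribution. The gap-dependent term falls from at least $kL^{5/4}/\sqrt\tau$ to $kL^{3/4}/\sqrt\tau$. For PCA, where $A_i=b_ib_i^\top$, we have $\sigma_p^p\le\frac1L\sum_i\|b_i\|^{2p}$. Any data moment of order above $4/5$ is therefore enough, which includes Cauchy tails.

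Outside the queries, the arithmetic cost is $\tilde O(nk)$ times the query bound. Up to logarithms, this is the same overhead per query as in SVRRG-EIGS. The working memory is $O(nk)+\tilde O(n+L)$.

## 6 LOWER BOUND

We now show that $Q_p$ is the correct rate. Algorithms may be randomized and adaptive, with unlimited memory and computation between queries.

Fix an integer $m\ge2$ and $\xi\in(0,1/48]$. Put $\theta=1+\xi$, $\gamma=6\xi$ and $n=\lceil(km/\xi)^{C_1}\rceil$, where $C_1$ is a large absolute constant. Let $W\in\mathbb R^{n\times k}$ have independent $\mathcal N(0,1/n)$ entries, and let $G_1,\dots,G_m$ be independent GOE matrices. Define

$$K_j=\frac\theta mWW^\top+\frac{G_j}{\sqrt m},\qquad K=\sum_{j=1}^mK_j .$$

In this section $U$ holds the top $k$ eigenvectors of $K$.

**Lemma 6.1.** *With probability at least $0.99$, we have $\|W\|^2\le1+\xi$, $\|K\|\le4$, $\|K_j\|\le4/\sqrt m$ for all $j$, and*

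$$\lambda_k(K)-\lambda_{k+1}(K)\ge\xi^2/4,\qquad W^\top UU^\top W\succeq(\xi^2/8)I .$$

Consider a deterministic algorithm making $T\le2km/\xi$ queries to the $K_j$. Let $P_t$ project onto the span of its first $t$ query vectors, and let $P_{j,t}$ project onto the span of those among them sent to $K_j$. Set

$$F_t=W^\top P_tW+n^{-1/2}I,\qquad D_{j,t}=W^\top(P_t-P_{j,t})W .$$

The matrix $F_t$ measures progress, and $D_{j,t}$ is the part of that progress not yet submitted to component $j$.

**Lemma 6.2.** *With probability at least $0.98$, $\frac1m\sum_jD_{j,t}\preceq\gamma F_t$ for all $t\le T$.*

**Lemma 6.3.** *On the event of Lemma 6.2, $\log\det F_T-\log\det F_0\le100k\log(2/\gamma)$.*

Suppose an algorithm makes at most $km/\xi$ queries and outputs $X$ with $\Theta(X,U)\le(\xi^2/32)^2$. Append the columns of $X$ as $k$ further queries. Since $\|XX^\top-UU^\top\|\le\sqrt{\Theta(X,U)}$, the event of Lemma 6.1 gives $F_T\succeq(\xi^2/16)I$. Hence

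$$\log\det F_T-\log\det F_0\ge k\log(\xi^2\sqrt n/16).$$

For large $C_1$ this contradicts Lemma 6.3. The algorithm therefore succeeds with probability at most $0.03$. Conditioning on the random seed extends this to randomized algorithms.

Now let $\sigma,\beta,\tau>0$ be given, and define $h$ and $Q_p$ by (3) with $\sigma$ in place of $\sigma_p$. Choose

$$(b,m)=\begin{cases}(h,\ L),&p\ge2/5,\\ (\beta,\ \lfloor L(h/\beta)^s\rfloor),&p<2/5,\end{cases}\qquad \xi=4\sqrt{\tau/b}. \tag{6}$$

Let $A_i=(bL/4)K_i$ for $i\le m$, and $A_i=0$ otherwise. On the event of Lemma 6.1, we have $\|A\|\le b\le\beta$, the eigengap is at least $b\xi^2/16=\tau$, and

$$\Big(\frac1L\sum_i\|A_i\|^p\Big)^{1/p}\le b\sqrt L\,\Big(\frac mL\Big)^{1/p-1/2}\le h\sqrt L\le\sigma .$$

Also $km/\xi\ge kQ_p/8$ and $\xi^2/32\ge\tau/(2\beta)$. We have proved the following.

**Theorem 6.4.** *Let $p\in(0,\infty]$, and let $b,m$ be as in (6). Assume $m\ge2$, $\tau\le b/192^2$ and $\epsilon\le(\tau/2\beta)^2$. In some dimension polynomial in $kL\beta/\tau$, consider the instances with symmetric components and*

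$$\Big(\frac1L\sum_i\|A_i\|^p\Big)^{1/p}\le\sigma,\qquad\|A\|\le\beta,\qquad\lambda_k-\lambda_{k+1}\ge\tau .$$

*Every randomized algorithm that achieves $\Theta(X,U)\le\epsilon$ with probability at least $2/3$ on each of them needs more than $kQ_p/8$ queries in the worst case.*

These instances satisfy $\sigma_p\le\sigma$. The assumption on $\tau$ holds whenever $Q_p\ge192L$. For $L\ge2$, the assumption $m\ge2$ excludes only $p<2/5$ with $\beta>2^{-1/s}L^{1/p-1}\sigma$. By (4), that value is within a constant factor of the largest possible $\|A\|$.

Thus, for $p\ne2/5$, Theorem 5.4 is optimal in $k$, $L$, $\tau$, $\sigma_p$ and $\beta$ up to logarithms whenever its gap-dependent term dominates. For $p<2/5$ and $\beta=\sigma$, the exponent of $L$ is $(2-2p)/(2-p)>3/4$. So the threshold remains at $2/5$ even if $\|A\|$ is assumed to be no larger than the moment.

## 7 CONCLUSION

The accelerated rate for finite-sum eigenproblems needs neither bounded components nor a bounded variance. Any directional moment of order above $2/5$ is enough, no smaller order is, and one algorithm adapts to all orders. We have not optimized the logarithmic factors, which are large, and we have not tested the method empirically. It remains open whether the extra subpolynomial factor at $p=2/5$ is necessary, and whether nonsymmetric components can be handled without transposed products.

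## SUPPLEMENTARY MATERIAL

### A PROOFS FOR SECTION 4

**Proof of Lemma 4.1.** A pass of the while loop that starts with $m$ indices removes at most $t\ell\cdot\ell r\le m/2$ of them. Hence there are at most $1+\log_2L\le\ell$ layers. A product with $V(\mathcal I_j)$ costs at most $2m$ queries, so the pass costs $O(\ell^4m)$. The values of $m$ sum to at most $2L$.

Consider one round, and let $V$ and $V'$ be the matrices $V(\mathcal I_j)$ before and after it. Conditionally on the past, apply (F1) to $V^{2\ell}$ and to each $V^\ell B_i^2V^\ell$. Apply it also to the estimate defining each $v_j$. There are $O(L\ell^3)$ applications in total. For large $C_0$ they all succeed with probability at least $1-\iota/4$. This event does not depend on $p$, and we assume it.

If $i$ survives the round, then for each $a$ at least $r+1$ indices $i'$ satisfy $\|B_{i'}y_a\|\ge\|B_iy_a\|$. By (4),

$$\|B_iy_a\|\le q\|y_a\|,\qquad q:=w(r+1)^{-1/p}\le w(6\ell^3/m)^{1/p}.$$

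Let $(\rho_b,u_b)$ be orthonormal eigenpairs of $V'$. Since $0\preceq V'\preceq V$, Jensen's inequality gives

$$\mathrm{tr}(V'V^{t-1})=\sum_b\rho_b\,u_b^\top V^{t-1}u_b\ge\sum_b\rho_b\,(u_b^\top Vu_b)^{t-1}\ge\mathrm{tr}(V'^t).$$

Write $\phi=(\mathrm{tr}V^t)^{1/t}$, and define $\phi'$ likewise. Summing over the survivors $i$,

$$\phi'^t\le\sum_i\mathrm{tr}(V^\ell B_i^2V^\ell)\le\frac2\ell\sum_i\sum_a\|B_iy_a\|^2\le4mq^2\,\mathrm{tr}V^{t-1}\le8mq^2\phi^{t-1}.$$

The last step uses Hölder's inequality and $n^{1/t}\le2$. Thus $\psi=\phi/(8mq^2)$ satisfies $\psi'\le\psi^{1-1/t}$.

Initially $\phi\le2mw^2$, so $\psi\le(r+1)^{2/p}\le L^{2/p}$. After $t\ell$ rounds, $\psi\le L^{(2/p)e^{-\ell}}\le e^{2/p}$. The final estimate satisfies $\phi^t\le v_j^t\le4\phi^t$. Therefore

$$\|V(\mathcal I_j)\|\le v_j\le2\phi\le16\,(6e\ell^3)^{2/p}w^2m^{1-2/p}.$$

Since $1-2/p=-2/s$ and $m\ge|\mathcal I_j|$, the lemma follows. ∎

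**Proof of Lemma 4.2.** Condition on the event of Lemma 4.1. The case $d=0$ holds because $\|A\|\le\beta$. Fix $d\ge1$ and write $\delta=\delta_d$. Layers with $v_j=0$ contain only zero matrices and can be ignored.

Let $\chi_i$ indicate that $i$ is kept. Then $\hat A_d-A=\sum_i(\chi_i/\pi_i-1)B_i$, and only layers with $\sqrt{v_j}<\delta/(8\ell)$ contribute. Each term has norm at most $\sqrt{v_j}/\pi_i=\delta/(8\ell)$. Each contributing layer has variance at most

$$\frac{v_j}{\pi_i}=\frac{\sqrt{v_j}\,\delta}{8\ell}\le\frac{\delta^2}{64\ell^2},$$

and there are at most $\ell$ layers. By (F2), $\|\hat A_d-A\|\le\delta$ except with probability $2ne^{-8\ell}$.

By Chernoff's bound, at most $2\sum_i\pi_i+\ell$ indices are kept, except with probability $e^{-\ell}$. Over all $d$, these two kinds of failure have probability at most $\iota/4$.

For $p\le2/3$ we have $s\le1$, so $\min\{1,x\}\le x^s$. Lemma 4.1 gives

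$$\sum_i\pi_i\le\sum_j|\mathcal I_j|\Big(\frac{8\ell\sqrt{v_j}}\delta\Big)^s=\tilde O\big((w/\delta)^s\big).$$

The additive $\ell$ is absorbed because $\delta\le\beta\le2w$. Finally, $w=L^{1/s}\sigma_p/\sqrt L$. ∎

**Proof of Lemma 4.3.** Let $H_d$ be the compression of $\hat A_d$ to $\mathcal V$, and put $M_d=(\mu+2\delta_d)I-H_d$. Then

$$M+\delta_dI\preceq M_d\preceq M+3\delta_dI .$$

Since $M\succeq0$, for $d'<d$ this gives $\frac13 2^{d'-d}M_{d'}\preceq M_d\preceq3M_{d'}$.

We construct symmetric operators $S_d$ with $\frac12M_d^{-1}\preceq S_d\preceq\frac32M_d^{-1}$ that cost at most $c_d$ queries to apply. The matrix $M_0$ is scalar, so we take $S_0=M_0^{-1}$. For $d\ge1$, let $d'$ attain the minimum in (5). The spectrum of $S_{d'}M_d$ lies in $[2^{d'-d}/6,\,9/2]$. Apply (F3) with

$$r=\Big\lceil\sqrt{27\cdot2^{d-d'}}\Big\rceil\le6\cdot2^{(d-d')/2}.$$

This yields $S_d$ with relative error at most $2e^{-2}<1/2$, at cost at most $r(m_d+c_{d'})\le c_d$.

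Finally, $M\succeq\delta_NI$ implies $M\preceq M_N\preceq4M$. The spectrum of $S_NM$ therefore lies in $[1/8,3/2]$. Apply (F3) once more with $r=O(\log\frac1\zeta)$. Each of these steps costs at most $L+c_N$ queries. ∎

**Proof of Lemma 4.4.** Since $\sigma_p$ is nondecreasing in $p$, we may assume $p\le2/3$. We may also assume $N\ge1$. Unrolling (5) along any chain $0=d_0<\dots<d_J=N$ gives

$$c_N\le6^J\sum_{j=1}^J2^{(N-d_{j-1})/2}\,m_{d_j}. \tag{7}$$

Recall that $2^N\le4\beta/\tau$. If $\sigma_p/\sqrt L\ge\beta$, the chain $(0,N)$ gives $c_N=O(L\sqrt{\beta/\tau})=O(Q_p)$. Otherwise $h=\sigma_p/\sqrt L$, and $m_d=\tilde O(L(h/\beta)^s2^{sd})$.

*Case $s<1/2$.* Take $d_j=\min\{N,\lfloor d_{j-1}/(2s)\rfloor+1\}$. These numbers grow geometrically, so $J=O_p(\log(N+2))$ and $J6^J=\tilde O(1)$. Also $sd_j-d_{j-1}/2\le s$. Each summand in (7) is therefore $\tilde O(L(h/\beta)^s2^{N/2})=\tilde O(Q_p)$.

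*Case $s>1/2$.* Let $d_*$ be the largest $d\le N$ with $\delta_d\ge h$. Then $m_{d_*-y}=\tilde O(L2^{-sy})$ for $0\le y<d_*$. Starting at $y=0$, iterate

$$y\mapsto y'=\min\{d_*,\lfloor2sy\rfloor+1\}$$

until $d_*$ is reached. Use the chain consisting of the resulting levels $d_*-y$, together with $N$. Again $J=O_p(\log(N+2))$.

Since $y'/2-sy\le1/2$, the link from $d_*-y'$ to $d_*-y$ contributes $\tilde O(L2^{(N-d_*)/2})$. So does the link from $d_*$ to $N$, if present, because $m_N\le L$. Either $d_*=N$ or $\delta_{d_*}<2h$, so $2^{N-d_*}\le\max\{1,8h/\tau\}$. Hence $c_N=\tilde O(L+Q_p)$.

*Case $s=1/2$.* Take $d_j=\min\{N,j\lceil\sqrt N\rceil\}$. Both $J$ and $d_j-d_{j-1}$ are $O(\sqrt N)$, so (7) gives $c_N\le2^{O(\sqrt N)}\tilde O(Q_p)$. ∎

### B PROOFS FOR SECTION 5

**Proof of Lemma 5.1.** Fix $j$, and let $H$ be the compression. We show inductively that round $d$ starts with

$$\delta_d\le\mu-\lambda\le3\delta_d .$$

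This holds for $d=0$, since $\mu=2\beta$ and $|\lambda|\le\beta$. Whenever it holds, Lemma 4.3 applies.

Put $Y=(\mu-\lambda)(\mu I-H)^{-1}$ and $\hat Y=(\mu-\lambda)\,\mathrm{Solve}(\mathcal V,\mu,\zeta_0)$. Then $\|Y\|=1$ and $\|\hat Y-Y\|\le\zeta_0$, so

$$\|\hat Y^{r_0}-Y^{r_0}\|\le2r_0\zeta_0=a_0\eta/4 .$$

Call an eigenvalue of $H$ *low* if it is at most $\lambda-\delta_d/4$. On the low eigenvectors $Y$ has norm at most $12/13$, and $(12/13)^{r_0}\le a_0\eta/4$.

Except with probability $a_0\sqrt n$, the vector $z$ has inner product at least $a_0$ in absolute value with a fixed top eigenvector of $H$. In that case $\hat Y^{r_0}z$ has norm at least $3a_0/4$, and its low component has norm at most $a_0\eta/2$. So the low component of $x$ has norm at most $\eta$.

Since $2\beta\eta^2\le\tau/16\le\delta_d/4$, it follows that $\lambda-\delta_d/2\le x^\top Ax\le\lambda$. The new shift thus satisfies $\delta_{d+1}\le\mu-\lambda\le2\delta_{d+1}$, which closes the induction. Round $N$ gives the claim, since $\delta_N/4\le\tau/2$. The total failure probability is at most $k(N+1)a_0\sqrt n=\iota/2$. ∎

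**Proof of Lemma 5.2.** Let $\Pi_j=I-\sum_{i\le j}x_ix_i^\top$ and $T_j=\Pi_j(A+\beta I)\Pi_j$, so that $0\preceq T_j\preceq2\beta I$. We claim that the spectrum of $T_j$ has two groups:

- $k-j$ eigenvalues that are at least $\lambda_k+\beta-4j\eta\beta$;
- the remaining ones, which are at most $\lambda_{k+1}+\beta+4j\eta\beta$.

As $4k\eta\beta\le\tau/4$, these two bounds differ by at least $\tau/2$. Let $E_j$ be the spectral projector of the upper group. The claim holds for $j=0$, with $E_0=UU^\top$.

Assume it for some $j<k$, and put $x=x_{j+1}$. Lemma 5.1 gives $\|(I-E_j)x\|\le\eta$. With $y=E_jx/\|E_jx\|$ we therefore have $\|xx^\top-yy^\top\|\le\eta$.

Consider $T'=(I-yy^\top)T_j(I-yy^\top)$. It agrees with $T_j$ on the kernel of $E_j$ and annihilates $y$. On the range of $E_j-yy^\top$ it is the compression of $T_j$. So $T'$ obeys the same two eigenvalue bounds as $T_j$, with upper projector $E_j-yy^\top$.

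Since $T_{j+1}=(I-xx^\top)T_j(I-xx^\top)$, we have $\|T_{j+1}-T'\|\le4\eta\beta$. Weyl's inequality proves the claim for $j+1$, and (F4) gives

$$\|E_{j+1}-E_j+xx^\top\|\le\eta+8\eta\beta/\tau\le10\eta\beta/\tau .$$

Summing over $j$ and using $E_k=0$ yields $\|X_0X_0^\top-UU^\top\|\le10k\eta\beta/\tau=\omega$. ∎

**Proof of Lemma 5.3.** Let $H$ be the compression of $A$ to the range of $P$. The hypothesis gives

$$\mu_j\ge\lambda_k-2\beta\omega^2,\qquad\lambda_{\max}(H)\le\lambda_{k+1}+2\beta\omega^2,\qquad\|R\|\le2\beta\omega\le\tau/32 .$$

Hence $(\tau/2)I\preceq\mu_jI-H\preceq2\beta I$, and Lemma 4.3 applies to each $\mu_j$.

Put $\mathcal L(Z)=ZD-HZ$, and let $\mathcal S$ apply the $j$-th Solve operator to the $j$-th column. As operators in the Frobenius norm,

$$\|\mathcal S\|\le\frac4\tau,\qquad\|\mathrm{Id}-\mathcal S\mathcal L\|\le\frac{\tau}{16\beta}\cdot\frac2\tau\cdot2\beta=\frac14 .$$

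The range of $U$ is the range of $X_0+Z_*$ for some $Z_*$ with $X_0^\top Z_*=0$ and $\|Z_*\|_F\le\sqrt k\,\omega/\sqrt{1-\omega^2}\le1/16$. Invariance under $A$ gives $R-\mathcal L(Z_*)-Z_*R^\top Z_*=0$. One step $Z\mapsto Z'$ therefore satisfies

$$Z'-Z_*=(\mathrm{Id}-\mathcal S\mathcal L)(Z-Z_*)-\mathcal S\big(ZR^\top Z-Z_*R^\top Z_*\big).$$

If $\|Z\|_F\le1$, then

$$\|Z'-Z_*\|_F\le\Big(\frac14+\frac4\tau\cdot2\|R\|\Big)\|Z-Z_*\|_F\le\frac12\|Z-Z_*\|_F .$$

Starting from $Z=0$, all iterates have norm at most $2\|Z_*\|_F$, so this applies at every step.

Finally, write $U=(X_0+Z_*)C$, where $\|C\|\le1$. Then

$$\Theta(X,U)=\|(I-XX^\top)(Z_*-Z)C\|_F^2\le\|Z-Z_*\|_F^2\le4^{-t}.\qquad∎$$

### C PROOFS FOR SECTION 6

**Proof of Lemma 6.1.** We have $K=\theta WW^\top+G$, where $G$ is a GOE matrix independent of $W$. By (F5), for large $C_1$ the bounds

$$\|W\|^2\le1+\xi,\qquad\|G\|\le2+\xi^2/8,\qquad\max_j\|G_j\|\le5/2$$

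hold with probability at least $0.995$. They give the stated norm bounds, and $\lambda_{k+1}(K)\le2+\xi^2/8$.

To bound $\lambda_k(K)$, run block Lanczos on $G$ from the range of $W$, for $d=\lceil16/\xi^3\rceil$ blocks. By rotational invariance, the resulting compression of $G$ is block tridiagonal with the following blocks. Each diagonal block is distributed as a $k\times k$ principal submatrix of $G$. The $i$-th off-diagonal block is $(\Gamma_i^\top\Gamma_i)^{1/2}$, where $\Gamma_i$ is $(n-ik)\times k$ with independent $\mathcal N(0,1/n)$ entries.

Let $\mathcal J$ be the $d\times d$ tridiagonal matrix with diagonal $(\theta,0,\dots,0)$ and off-diagonal entries one. By (F5), with probability at least $0.995$ the corresponding compression of $K$ is within $\xi^2/16$ of $\mathcal J\otimes I_k$. The vector $v=(1,\theta^{-1},\dots,\theta^{1-d})$ satisfies

$$v^\top\mathcal Jv=(\theta+\theta^{-1})\|v\|^2-\theta^{1-2d},\qquad\theta^{1-2d}\le\frac1{d\xi}\le\frac{\xi^2}{16}.$$

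Testing on the $k$-dimensional space $v\otimes\mathbb R^k$ gives

$$\lambda_k(K)\ge\theta+\theta^{-1}-\xi^2/8\ge2+3\xi^2/8,$$

which proves the gap bound. Every unit vector $u$ in the range of $U$ satisfies $\theta\|W^\top u\|^2\ge\lambda_k(K)-\|G\|\ge\xi^2/4$. Since $W^\top U$ is square and $\theta\le2$, the last claim follows. ∎

**Proof of Lemma 6.2.** Fix $t\le T$ and a unit vector $c\in\mathbb R^k$, and put $y=Wc$. Then $WW^\top=yy^\top+W'W'^\top$, where $W'=W-yc^\top$ is independent of $y$. Let $\mathbb P_0$ be the law of the experiment in which the term $yy^\top$ is deleted from every component. Under $\mathbb P_0$, the vector $y$ is independent of the queries and answers.

Each $\sqrt{n/2}\,G_j$ is a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. Given $W$, the first $t$ answers reveal exactly its orthogonal projection

$$\mathcal P_{j,t}(Y)=Y-(I-P_{j,t})Y(I-P_{j,t}).$$

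The term $yy^\top$ shifts this Gaussian vector by $\Delta=\theta\sqrt{n/(2m)}\,yy^\top$. Each query reveals new orthogonal Gaussian coordinates, selected as a function of the past. Multiplying their conditional likelihood ratios, the likelihood ratio $\Lambda$ of the first $t$ answers against $\mathbb P_0$, given $W$, satisfies $\log\Lambda=\mathcal M+\mathcal K$. Here

$$\mathcal K=\frac12\sum_j\|\mathcal P_{j,t}\Delta\|_F^2\le\frac{n\theta^2\|y\|^2}{2m}\sum_j\|P_{j,t}y\|^2,$$

and under the true law $\mathcal M$ is a martingale with conditionally Gaussian increments and total conditional variance $2\mathcal K$. Consequently,

$$\mathbb E\,e^{\xi\mathcal M-\xi^2\mathcal K}=1,\qquad\mathbb E\big[\Lambda^{-1}e^{(1-\xi)n\|P_ty\|^2/2}\big]=\mathbb E_0\,e^{(1-\xi)n\|P_ty\|^2/2}\le\xi^{-T/2}.$$

The last bound holds because, under $\mathbb P_0$, $n\|P_ty\|^2$ is conditionally chi-squared with at most $T$ degrees of freedom. Apply Markov's inequality to both expectations. Except with probability $2e^{-x}$,

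$$\frac{(1-\xi)n}2\|P_ty\|^2\le(1+\xi)\mathcal K+\frac{2x}\xi+\frac T2\log\frac1\xi .$$

Take $x=k\log(3n)+\log(200T)$. With probability at least $0.99$, this inequality holds for all $1\le t\le T$ and all $c$ in a $(1/n)$-net of the unit sphere with at most $(3n)^k$ points. Intersect with the event $\|W\|^2\le1+\xi$, and use $(1+\xi)^4/(1-\xi)\le1+\gamma$. Passing from the net to the sphere changes the quadratic forms by $O(1/n)$. Thus

$$W^\top P_tW\preceq\frac{1+\gamma}m\sum_jW^\top P_{j,t}W+O\Big(\frac{x/\xi+T\log(1/\xi)}n\Big)I .$$

For large $C_1$ the last term is at most $\gamma n^{-1/2}I$. Subtract $\frac1m\sum_jW^\top P_{j,t}W$ from both sides and use $P_{j,t}\preceq P_t$. ∎

**Proof of Lemma 6.3.** Put $E_{j,t}=\gamma F_t+D_{j,t}$ and

$$\Psi_t=\frac1m\sum_j\log\det E_{j,t}-\log\det F_t .$$

We have $\Psi_0=k\log\gamma$. By concavity of $\log\det$ and Lemma 6.2, $\Psi_T\le k\log(2\gamma)$.

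Consider query $t+1$. It gives $F_{t+1}=F_t+zz^\top$ for some $z$. Every $D_{j,t}$ gains $zz^\top$, and the one belonging to the queried component then loses a positive semidefinite matrix of rank at most one. Let $u=z^\top F_t^{-1}z$, so that $\log\det F_t$ increases by $\log(1+u)\le u$.

At least half of the components are not queried, so $\frac12zz^\top\preceq\gamma F_{t+1}$. This means $u/(1+u)\le2\gamma$. Since $\gamma\le1/8$, we get $u\le8\gamma/3$.

First add $(1+\gamma)zz^\top$ to every $E_{j,t}$. Suppose $z\ne0$, and let $v=F_t^{-1}z$. By Cauchy–Schwarz, $z^\top E_{j,t}^{-1}z\ge u^2/(v^\top E_{j,t}v)$. The average of $v^\top E_{j,t}v$ over $j$ is at most $2\gamma u$. The function $x\mapsto\log(1+u^2/x)$ is convex and decreasing, so the average log determinant increases by at least

$$\log\Big(1+\frac u{2\gamma}\Big)\ge\frac u{4\gamma}.$$

This is also true when $z=0$.

Next perform the rank-one subtraction for the queried component. The matrix is at most $(1+\gamma)F_{t+1}$ before the subtraction and at least $\gamma F_{t+1}$ after it. Only one generalized eigenvalue of this pair differs from one, so the log determinant falls by at most $\log(2/\gamma)$. Therefore

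$$\Psi_{t+1}-\Psi_t\ge\frac u{4\gamma}-u-\frac{\log(2/\gamma)}m\ge\frac u{8\gamma}-\frac{\log(2/\gamma)}m .$$

Summing over $t$ and using $T\le2km/\xi=12km/\gamma$,

$$\log\det F_T-\log\det F_0\le8\gamma\Big(k\log2+\frac Tm\log\frac2\gamma\Big)\le100k\log\frac2\gamma .\qquad∎$$
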